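\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\idm}{\mathbf{I}}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\Expect}{\mathop{\bf E}\nolimits}
\newcommand{\DNN}{\mathit{DNN}}
\newcommand{\SDP}{\mathit{SDP}}

\begin{document}
\title{Sparse Recovery, Kashin Sections and Doubly Nonnegative Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Compressed Sensing, Kashin Decomposition, Doubly Nonnegative Relaxation.}
\subjclass[2020]{94A12, 90C22, 46B07}

\begin{abstract}
We study how much sparsity the doubly nonnegative relaxation for the radius of a section of the $\ell_1$ ball can certify. For sections of dimension $\rho n$ in $\reals^n$, the best certifiable level has exact order $n^{2/3}$ when $\rho\geq 1/2$, and jumps to order at least $n^{3/4}$ as soon as $\rho<1/2$. The exponent tends to one as $\rho\to0$, but stays below one for every $\rho>0$.
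\end{abstract}
\maketitle

\section{Introduction}
Consider a matrix $A\in\reals^{m\times n}$ with $1\leq m<n$, and the ratio
\[
S(A)=\max_{Ax=0,\,x\neq0}\frac{\|x\|_2}{\|x\|_1}.
\]
Any signal $u$ with fewer than $1/(4S(A)^2)$ nonzero coefficients is recovered from $Au$ by $\ell_1$ minimization \citep{Kash07}. When $n=2m$, most matrices have $S(A)^2=O(1/n)$ \citep{Kash77}. To test a given matrix, \citet{dAsp11} bounds $S(A)^2$ by
\[
\SDP(A)=\max\Big\{\Tr X:~AX=0,~X\succeq0,~\textstyle\sum_{i,j}|X_{ij}|\leq1\Big\},
\]
and shows in his Proposition~4.5 that $\SDP(A)\geq1/\sqrt{2n}$ for {\em every} $A$ with $n=2m$. However well the matrix is designed, this test stops at sparsity $O(\sqrt m)$.

Here $X$ stands for $xx^T$. The matrix of absolute values of $xx^T$ is positive semidefinite too, which the test does not use. We ask what the limit becomes once it is used. The answer turns out to change abruptly at $n=2m$, the dimension of Kashin's decomposition.

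\section{Doubly nonnegative bounds}
We write $|X|$, $X\circ Y$ and $X\leq Y$ for the entrywise absolute value, product and order, $\langle X,Y\rangle=\Tr(X^TY)$, $\|X\|$ for the spectral norm, $X_i$ for the $i$-th row of $X$, and $J$ for the matrix of ones.

\subsection{The relaxation}
Letting a second matrix $Y$ stand for $|x||x|^T$, we get the semidefinite program
\begin{equation}\label{eq:dnn}
\begin{array}{rll}
\DNN(A)\equiv&\mbox{max.}&\Tr X\\
&\mbox{s.t.}&AX=0,\quad \langle J,Y\rangle\leq1\\
&&|X|\leq Y,\quad\diag(X)=\diag(Y)\\
&&X\succeq0,\quad Y\succeq0,
\end{array}
\end{equation}
with $S(A)^2\leq\DNN(A)\leq\SDP(A)\leq1$. This is the usual doubly nonnegative relaxation (see e.g.\ \citet{Bure09}) in the variables $x^+,x^-\geq0$ with $x^+_ix^-_i=0$. Indeed, the last two lines of~\eqref{eq:dnn} say that $\left(\begin{smallmatrix}Y+X&Y-X\\Y-X&Y+X\end{smallmatrix}\right)$ is nonnegative and positive semidefinite, and that its off-diagonal blocks have zero diagonal. Up to the factor four above, the largest sparsity it can ever certify is
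\[
K(m,n)\equiv\sup_{A\in\reals^{m\times n}}\frac{1}{\DNN(A)}.
\]
Our main result describes this quantity.

\begin{theorem}\label{th:main}
Let $\phi=\min\{m^{2/3},\,\sqrt m+m^2/n\}$. There is an absolute constant $c>0$ such that
\begin{enumerate}
\item[(i)] $c\,\phi/\log^2(n/m)\leq K(m,n)\leq4\phi$ whenever $n\geq2m$.
\end{enumerate}
For each $\rho\in(0,1)$ there are $c_\rho,\epsilon_\rho>0$ such that, for $n$ large enough and $m=n-\lceil\rho n\rceil$,
\begin{enumerate}
\item[(ii)] $K(m,n)\geq c_\rho\, n^{3/4}$ if $\rho<1/2$,
\item[(iii)] $K(m,n)\geq c_\rho\, n^{1-1/g}$ if $\rho<1/g!$ for an integer $g\geq2$,
\item[(iv)] $K(m,n)\leq n^{1-\epsilon_\rho}$.
\end{enumerate}
\end{theorem}

By (i), $K$ has exact order $n^{2/3}$ for every fixed $\rho\geq1/2$, and the square root limit only returns near $n=m^{3/2}$. By (ii), the exponent is discontinuous at $n=2m$. In terms of the distortion $\sqrt n\,S(A)$, parts (iii) and (iv) say that~\eqref{eq:dnn} certifies sections of proportional dimension with distortion $n^{\epsilon}$ for any $\epsilon>0$, but never with distortion $n^{o(1)}$. We prove (i) in Section~\ref{s:large}, (ii) and (iii) in Section~\ref{s:small}, and (iv) in Section~\ref{s:kashin}.

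The tests of \citet{Judi11} and \citet{dAEG11} have the same square root limit as $\SDP(A)$. The closest work to ours is that of \citet{Kumm26}, who construct explicit restricted isometries of order $m^{2/3-o(1)}$, with about $m\log m$ columns, using only $|A^TA|$ and an incidence theorem. They also show that restricted isometry estimates based on $|A^TA|$ cannot pass $m^{2/3}$ when $m/n\to0$. The exponent $2/3$ and the ratio two appear as well in a theorem of \citet{Ball23}: there are at most $(2+o(1))m$ unit vectors in $\reals^m$ whose pairwise inner products are at most $o(m^{-2/3})$. Part (i) is a counterpart of these results for a convex relaxation. It holds down to $n=2m$, loses no logarithm when $n/m$ is bounded, and covers all larger aspect ratios. We know of no earlier analogue of (ii)--(iv).

The gain over $\SDP(A)$ is a matter of design. Suppose the orthoprojector $P$ on the nullspace has off-diagonal entries bounded in magnitude by $\nu\leq\min_iP_{ii}$. Taking $X$ proportional to $P$ and $Y$ constant off the diagonal gives $1/\DNN(A)\leq1+n^2\nu/\Tr P$, which is $O(\sqrt{n\log n})$ for a typical Gaussian matrix with $\rho$ fixed.

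\subsection{Certificates}
All our upper bounds on $\DNN(A)$ come from the following form of weak duality.

\begin{lemma}\label{lem:dual}
Let $H,L$ be symmetric matrices, with $x^THx\leq0$ whenever $Ax=0$. Suppose that
\[
L_{ii}\leq H_{ii},\qquad L_{ij}\leq-|H_{ij}|\quad(i\neq j),\qquad L\succeq\gamma\idm-tJ
\]
for some $\gamma,t>0$. Then $\DNN(A)\leq t/\gamma$.
\end{lemma}
\begin{proof}
Any feasible pair in~\eqref{eq:dnn} satisfies $\gamma\Tr X-t\leq\langle L,Y\rangle\leq\langle H,X\rangle\leq0$.
\end{proof}

For lower bounds, we first rescale the coordinates. Call a symmetric $n\times n$ matrix $R$ a {\em frame matrix with constant} $\beta$ if it has unit diagonal and $R^2=\beta R$. Then $R/\beta$ is an orthoprojector, and $\|R_i\|_2^2=\beta\geq1$ for all $i$.

\begin{lemma}\label{lem:primal}
Let $1\leq d<n$. Suppose that for each $n\times n$ frame matrix $R$ with constant $n/d$ there is a matrix $Y$ with
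\begin{equation}\label{eq:Y}
Y_{ii}=1\quad(i=1,\ldots,n),\qquad|R|\leq Y,\qquad0\preceq Y\preceq k\idm.
\end{equation}
Then $\DNN(A)\geq1/k$ for every matrix $A$ with $n$ columns and nullity at least $d$.
\end{lemma}
\begin{proof}
Let $F\in\reals^{n\times d}$ have rank $d$, with $AF=0$. Assume first that any $d$ rows of $F$ are independent. By \citet[Th.\,4.1]{Fors02}, there is then an invertible $T$ such that $FT=\Lambda V$, where $\Lambda$ is positive diagonal, $V$ has unit rows and $V^TV=(n/d)\idm$. So $R=VV^T$ is a frame matrix with $A\Lambda R=0$, and $(\Lambda R\Lambda,\Lambda Y\Lambda)/(k\Tr\Lambda^2)$ is feasible in~\eqref{eq:dnn} with value $1/k$.

In general, $F$ is a limit of matrices $F^{(l)}$ in which any $d$ rows are independent. The pairs built from $F^{(l)}$ are bounded, and the orthoprojectors on the ranges of $F^{(l)}$ converge to that on the range of $F$. Any limit point of these pairs is therefore feasible for $A$, with value $1/k$.
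\end{proof}

\section{Large sections}\label{s:large}
Throughout this section $n\geq2m$, and $C$ denotes absolute constants.

\subsection{Limits of performance}
We first prove the upper bound in Theorem~\ref{th:main}(i).

\begin{proposition}\label{prop:limit}
Every $A\in\reals^{m\times n}$ satisfies $\DNN(A)\geq1/(4\phi)$.
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:primal} twice. Each time we find $Y^0\succeq0$ which dominates $|R|$ off the diagonal and has diagonal entries at most one. We raise these entries to one to get $Y$, and bound $\|Y\|$ by the largest row sum.

Deleting columns of $A$ can only decrease $\DNN(A)$, so for the bound $4m^{2/3}$ we may take $n=2m$ and $d=m$. Then $R=\idm+Q$, where $Q$ has zero diagonal and unit rows. Let $\tau=m^{-1/3}/4$ and $Z_{ij}=(|Q_{ij}|-\tau)_+$. Since $(s-\tau)_+\leq s^2/(4\tau)$, we have $\|Z_i\|_1\leq m^{1/3}$. We also have $\|Z_i\|_2\leq1-\tau$, because if $Z_i\neq0$ then
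\[
1\geq\sum_{j:\,Z_{ij}>0}(Z_{ij}+\tau)^2\geq\|Z_i\|_2^2+2\tau\|Z_i\|_1+\tau^2\geq(\|Z_i\|_2+\tau)^2.
\]
We can thus take
\[
Y^0=\frac{((1-\tau)\idm+Z)^2}{2(1-\tau)}+\tau J=\frac{1-\tau}{2}\,\idm+Z+\frac{Z^2}{2(1-\tau)}+\tau J,
\]
and the row sums of $Y$ are at most $1+m^{1/3}+\frac23m^{2/3}+\frac12m^{2/3}\leq4m^{2/3}$.

For the other bound, let $d=n-m$ and $\sigma=m/d\leq2m/n\leq1$. The matrix $G=(n\idm-dR)/m$ is a frame matrix with constant $n/m$, and $|R_{ij}|=\sigma|G_{ij}|$ for $i\neq j$. We take
\[
Y^0=a\,G\circ G+\frac{\sigma^2}{4a}J,\qquad a=\tfrac12\min\{1,\sigma\sqrt m\}.
\]
Both coefficients are at most $1/2$, we have $Y^0\geq\sigma|G|$, and $Y^0\succeq0$ by Schur's product theorem. The row sums of $Y$ are at most $1+an/m+n\sigma^2/(4a)\leq3\sqrt m+2m^2/n$.
\end{proof}

The columns of $(1-\tau)\idm+Z$ are weighted stars. Similar test vectors are used by \citet{Ball23} for spherical codes and by \citet{Raty23} for the discrepancy of graphs.

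\subsection{Matching matrices}
We start from spherical codes whose inner products are very small on the positive side only. The next lemma is a variant of classical constructions of \citet{Kasa66} and \citet{Side71}. For $h=q$ it is essentially the frame from which \citet{Kumm26} select their columns.

\begin{lemma}\label{lem:code}
Let $2\leq h\leq q$ be powers of two, $n_0=hq^3$ and $M=(h-1)q^2$. There are $n_0$ unit vectors in $\reals^M$ whose Gram matrix satisfies $\|G\|=n_0/M$ and $G_{ij}\leq q/M$ for $i\neq j$.
\end{lemma}
\begin{proof}
Let $\psi:\FF_q\to\{\pm1\}$ be a nontrivial additive character and $V\subset\FF_q$ an additive subgroup of size $h$. Write $\bar x=x^q$ for $x\in\FF_{q^2}$. We take the columns of the matrix with entries
\[
M^{-1/2}\chi(\lambda)\,\psi\big(\lambda(bx\bar x+a\bar x+\bar ax)\big),
\]
whose rows are indexed by $\lambda\in V\setminus\{0\}$, $x\in\FF_{q^2}$, and whose columns are indexed by the group of triples $(a,b,\chi)$ with $a\in\FF_{q^2}$, $b\in\FF_q$ and $\chi$ a character of $V$. Up to the factor $M^{-1/2}$, the rows are distinct characters of this group, so $\|G\|=n_0/M$.

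For $i\neq j$, $MG_{ij}=\sum_{\lambda,x}\chi(\lambda)\psi(\lambda(bx\bar x+a\bar x+\bar ax))$ for some nontrivial triple. If $b=0$, this is $0$ when $a\neq0$ and $-q^2$ when $a=0$. If $b\neq0$, then $bx\bar x+a\bar x+\bar ax=by\bar y+a\bar a/b$ with $y=x+a/b$. The map $y\mapsto y\bar y$ takes each nonzero value of $\FF_q$ exactly $q+1$ times, so $\sum_y\psi(\lambda by\bar y)=-q$ and
\[
MG_{ij}=-q\sum_{\lambda\in V\setminus\{0\}}\chi(\lambda)\psi(\lambda a\bar a/b)\in\{q,\,-q(h-1)\}.\qedhere
\]
\end{proof}

An upper bound $G_{ij}\leq\alpha$ with $\alpha\geq0$ means that $G_{ij}-2\alpha\leq-|G_{ij}|$. So $H=G$ and $L=G-2\alpha J$ would satisfy Lemma~\ref{lem:dual}, except that $\gamma=0$. We make $\gamma$ positive by halving most of the inner products.

\begin{proposition}\label{prop:wide}
Let $\ell=\log_2(n/m)$. There is a matrix $A\in\reals^{m\times n}$ with $\DNN(A)\leq C\ell^2/\phi$.
\end{proposition}
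\begin{proof}
We use two known facts.
\begin{enumerate}
\item[(a)] For $p\geq2$, there are $p$ unit vectors in $\reals^r$ with pairwise inner products at most $\sqrt{4\ln p/r}$ in magnitude. This follows from Hoeffding's inequality and a union bound, applied to random sign vectors.
\item[(b)] Any $p$ unit vectors whose Gram matrix has norm at most $\Gamma$ include $\lfloor p/(4\Gamma)\rfloor$ vectors whose Gram matrix is $\succeq\idm/4$. This is the restricted invertibility theorem in the form of \citet[Th.\,2]{Spie12}.
\end{enumerate}
If $m<512\cdot200\,\ell$, the bound $\DNN(A)\leq1$ suffices. Otherwise, let $\mu\geq512$ be the largest power of two with $\mu\leq m/(200\ell)$.

Suppose first that $n>\mu^{3/2}/8$. Then $\phi\leq C\ell^{3/2}\sqrt m$, and $\sqrt m\leq C\ell^{3/2}2^\ell$ gives $\ln n\leq C\ell$. Choose the columns of $A$ by (a), and let $\nu=\sqrt{4\ln n/m}$. Lemma~\ref{lem:dual} with $H=A^TA$ and $L=\idm-\nu J$ yields $\DNN(A)\leq\nu\leq C\ell^2/\phi$.

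Suppose now that $n\leq\mu^{3/2}/8$. Let $q$ be the smallest power of two with $q\geq\max\{\mu^{1/3},2n/\mu\}$, and $h=\mu/q^2$. Then $2\leq h\leq q$, and Lemma~\ref{lem:code} provides $n_0=\mu q\geq2n$ vectors in dimension $M\in[\mu/2,\mu]$, with inner products at most
\[
\alpha=q/M\leq\max\{4\mu^{-2/3},\,8n/\mu^2\}\leq C\ell^2/\phi,
\]
where the last step uses $\sqrt m\leq m^2/n$. As long as $n_0/2$ vectors remain, (b) extracts a group of $\mu/16\leq\lfloor M/8\rfloor$ of them with Gram matrix $\succeq\idm/4$. We select in this way $n$ vectors $v_1,\ldots,v_n$, in $p=\lceil16n/\mu\rceil\leq6800\,\ell\,2^\ell$ groups. Let $G$ now be their Gram matrix and $G'\succeq\idm/4$ its block diagonal part along the groups.

By (a), there are unit vectors $u_1,\ldots,u_p$ in dimension $r=\lceil16\ln p\rceil\leq200\ell$ with pairwise inner products at most $1/2$ in magnitude. Let the $i$-th column of $A$ be $v_i\otimes u_l$, where $l$ is the group of $v_i$. This uses $Mr\leq m$ rows, and we set the other rows to zero. Take
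\[
H=A^TA,\qquad L=\tfrac12(G+G')-2\alpha J\succeq\tfrac18\idm-2\alpha J.
\]
We have $L_{ii}\leq1=H_{ii}$. For $i\neq j$ in the same group, $L_{ij}=G_{ij}-2\alpha\leq-|G_{ij}|=-|H_{ij}|$. In different groups, $L_{ij}\leq-|G_{ij}|/2\leq-|H_{ij}|$. Lemma~\ref{lem:dual} then gives $\DNN(A)\leq16\alpha$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}(i).

\section{Small sections}\label{s:small}
When $n<2m$, we use Lemma~\ref{lem:dual} with matrices $H$ which need not be positive semidefinite. We look for a weighted graph, and a signed version of it with a constant fraction of its eigenvalues above the second eigenvalue of the graph.

It is enough to do this for a geometric sequence of dimensions $n_0$, with nullity at least $\rho'n_0$ for some $\rho'>\rho$. Indeed, for a block diagonal matrix, $\DNN$ is at most its largest value on a block, as we see by restricting $X$ and $Y\geq0$ to their diagonal blocks. Given a large $n$, we take the largest available $n_0\leq\delta n$, where $\delta>0$ is fixed with $(1-\delta)\rho'>\rho$. We use $\lfloor n/n_0\rfloor$ copies of the corresponding matrix and an identity block on the remaining coordinates. Finally, we shrink the nullspace to dimension $\lceil\rho n\rceil$, which cannot increase $\DNN$.

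\subsection{Just below half the dimension}
Taking $r$ large in the next result proves Theorem~\ref{th:main}(ii).

\begin{proposition}\label{prop:jump}
Fix an integer $r\geq3$, let $q$ be a large enough power of three and $n=2q^2$. There is a matrix $A$ with $n$ columns, nullity at least $(q-1)(q-1-2r3^{-r}q)$, and $\DNN(A)\leq r3^rq^{-3/2}$.
\end{proposition}
\begin{proof}
Let $\psi$ be a nontrivial additive character of $\FF_q$ and $\chi$ the quadratic character. Let $V\subset\FF_q$ be an $\FF_3$-subspace of dimension $r$, with coordinates $v_1,\ldots,v_r$. Weil's bound states that $|\sum_c\chi(f(c))|\leq(\deg f-1)\sqrt q$ for monic, nonconstant, squarefree $f$ \citep[Th.\,5.41]{Lidl97}. Expanding the product, we get
\[
\sum_{c\in\FF_q\setminus V}(1+\chi(c))\prod_{v\in V\setminus\{0\}}(1-\chi(c+v))=q+O_r(\sqrt q)>0.
\]
We can therefore fix $c$ with $\chi(c)=1$ and $\chi(c+v)=-1$ for all $v\in V\setminus\{0\}$.

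For $v\in V$, define a nonnegative matrix $P_v$, acting on functions on $\FF_q^2$, by
\[
(P_vf)(y)=\sum_{s\in\FF_q}f\big(y+(c+v)(s,s^2)\big).
\]
The characters $y\mapsto\psi(ay_1+by_2)$ form a common orthogonal eigenbasis. The eigenvalue of $P_v$ is $q$ if $a=b=0$, and zero if $b=0\neq a$. If $b\neq0$, completing the square in the Gauss sum shows that it equals
\[
\omega\,\chi(c+v)\,\psi(vz),\qquad z=-a^2/(4b),
\]
where $\omega$ does not depend on $v$ and $|\omega|=\sqrt q$.

Let $w(v)=(r-3/2)^{-1}\sum_{i=1}^r\cos(2\pi v_i/3)$. Then $w(0)\geq1+1/r$, while $|w(v)|\leq1$ for $v\neq0$ because the sum then lies in $[-r/2,r-3/2]$. With $\theta=3^{-r}$, set
\[
N=P_0+\theta\sum_{v\neq0}P_v,\qquad W=P_0+\theta\sum_{v\neq0}w(v)P_v.
\]
These matrices are real and normal, with $|W|\leq N$. For $b\neq0$, their eigenvalues are respectively
\[
\omega\Big(1+\theta-\theta\sum_{v\in V}\psi(vz)\Big)\qquad\mbox{and}\qquad\omega\Big(1+\theta w(0)-\theta\sum_{v\in V}w(v)\psi(vz)\Big).
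\]
The first sum is $0$ or $1/\theta$. So $N$ has norm at most $\sqrt q(1+\theta)$ on the orthogonal complement of the constants, and its eigenvalue on the constants is at most $2q$. Since $w$ is a combination of $2r$ characters of $V$, the second sum vanishes for all but $2r\theta q$ values of $z$. For each $a\neq0$, $z$ runs through $\FF_q\setminus\{0\}$ as $b$ does. Hence $\sigma=\sqrt q(1+\theta w(0))$ is a singular value of $W$ with multiplicity at least $(q-1)(q-1-2r\theta q)$. We take
\[
A=H=\begin{pmatrix}\sigma\idm&-W\\-W^T&\sigma\idm\end{pmatrix},\qquad L=\begin{pmatrix}\sigma\idm&-N\\-N^T&\sigma\idm\end{pmatrix}.
\]
The nullity of $A$ is this multiplicity. The vector of ones is an eigenvector of $L$ with eigenvalue at least $\sigma-2q$, and all other eigenvalues are at least $\sigma-\sqrt q(1+\theta)\geq\theta\sqrt q/r$. Thus $L\succeq(\theta\sqrt q/r)\idm-J/q$, and Lemma~\ref{lem:dual} applies.
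\end{proof}

\subsection{Exponents close to one}
Since $\binom qg/q^g\to1/g!$ as $q\to\infty$, the following result proves Theorem~\ref{th:main}(iii).

\begin{proposition}\label{prop:split}
Let $g\geq2$, let $q\geq g$ be a power of two and $n=q^g$. There is a matrix $A$ with $n$ columns, nullity $\binom qg$, and $\DNN(A)\leq n^{1/g-1}$.
\end{proposition}
\begin{proof}
Let $\psi:\FF_q\to\{\pm1\}$ be a nontrivial additive character. On functions on $\FF_q^g$, define
\[
(Wf)(y)=\sum_{s\in\FF_q}\sum_{\lambda\neq0}\psi(\lambda s^g)\,f\big(y+\lambda(1,s,\ldots,s^{g-1})\big),
\]
and define $N$ in the same way without the signs $\psi(\lambda s^g)$. Both matrices are symmetric with zero diagonal, and $|W|=N$. Index the characters $y\mapsto\psi(\sum_ip_iy_i)$ by the polynomials $p(s)=\sum_{i<g}p_is^i$, and let $z(p)$ count the distinct roots of $p$ in $\FF_q$. The corresponding eigenvalues of $N$ and $W$ are $q(z(p)-1)$ and $q(z(s^g+p)-1)$.

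Take $A=H=(g-1)q\idm-W$ and $L=(g-1)q\idm-N$. The nullity of $A$ is the number of monic polynomials of degree $g$ with $g$ distinct roots, which is $\binom qg$. Since $z(p)\leq g-1$ for $p\neq0$, and $z(0)=q$, we have $L\succeq q\idm-(q^2/n)J$. Lemma~\ref{lem:dual} gives $\DNN(A)\leq q/n$.
\end{proof}

The spectrum of $N$ is computed here as for Wenger graphs \citep{Cioa14}. As explicit subspaces, these are much weaker than those of \citet{Guru10}, which have dimension $(1-o(1))n$ and distortion $n^{o(1)}$. Their interest is that the general purpose test~\eqref{eq:dnn} recognizes them. We show next that it cannot recognize distortion $n^{o(1)}$ in any subspace of proportional dimension.

\section{Kashin sections}\label{s:kashin}
Call a symmetric matrix {\em $k$-admissible} if its off-diagonal entries are nonpositive and its principal submatrices of order at most $k$ are positive definite. By duality, Theorem~\ref{th:main}(iv) will follow if $\langle L,|R|\rangle\geq0$ for all $k$-admissible $L$ and all frame matrices $R$ with bounded constant, with $k$ close to $n^{1-\epsilon}$. We first prove an inequality of this type with a small loss, then make up for the loss by randomizing $R$.

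\subsection{A local spectral bound}
The first lemma bounds the top of a spectrum using spectral radii of balls, an idea found in \citep{Jian21}; see also \citep{Aror15}. For a block matrix $X$, we write $X_{a\cdot}$ for its $a$-th block row. All sums over pairs run over ordered pairs.

\begin{lemma}\label{lem:local}
Let $L$ be $k$-admissible of order $p$. Consider a graph on $\{1,\ldots,p\}$ whose balls of radius $t\geq1$ have at most $k$ vertices. Let $X\succeq0$ be a matrix with $p\times p$ blocks $X_{ab}$, each with at most $M$ rows and columns. Then for all $\delta>0$,
\[
\sum_{a\sim b}|L_{ab}|\,\|X_{ab}\|\leq\sum_aL_{aa}\Big((1+\delta)\Tr X_{aa}+\sqrt M(1+\delta)^{1-t}\|X_{a\cdot}\|_F\Big).
\]
\end{lemma}
\begin{proof}
On each edge, choose $U_{ab}=U_{ba}^T$ with $\|U_{ab}\|=1$ and $\langle U_{ab},X_{ab}\rangle=\|X_{ab}\|$. Let $W$ have blocks $|L_{ab}|(L_{aa}L_{bb})^{-1/2}U_{ab}$ on the edges and zero elsewhere. If $x$ is supported on at most $k$ blocks and $y_a=\|x_a\|_2/\sqrt{L_{aa}}$, then $y^TLy\geq0$ gives
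\[
|x^TWx|\leq\sum_{a\neq b}|L_{ab}|y_ay_b\leq\|x\|_2^2.
\]
The restriction of $W$ to any ball of radius $t$ thus has norm at most one, so $\|W^te\|_2\leq1$ for each coordinate vector $e$.

Let $\Xi$ be the positive part of $W-(1+\delta)\idm$, in the spectral sense. Since $(s-1-\delta)_+\leq(1+\delta)^{1-t}|s|^t$ for real $s$, we get $\|\Xi e\|_2\leq(1+\delta)^{1-t}$, hence $\|\Xi_{a\cdot}\|_F\leq\sqrt M(1+\delta)^{1-t}$. Let $\tilde X\succeq0$ have blocks $(L_{aa}L_{bb})^{1/2}X_{ab}$. The sum to be bounded is $\langle W,\tilde X\rangle\leq(1+\delta)\Tr\tilde X+\langle\Xi,\tilde X\rangle$, and
\[
\langle\Xi,\tilde X\rangle\leq\sum_{a,b}\frac{L_{aa}+L_{bb}}{2}\|\Xi_{ab}\|_F\|X_{ab}\|_F\leq\sum_aL_{aa}\|\Xi_{a\cdot}\|_F\|X_{a\cdot}\|_F.\qedhere
\]
\end{proof}

\subsection{Random sign changes}
Next, we write a frame matrix as an average of positive semidefinite matrices, with a definite amount of cancellation in every entry that is not close to $\pm1$.

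\begin{lemma}\label{lem:signs}
For all $B\geq1$ and $\kappa\in(0,1)$ there is an $\eta\in(0,1]$ with the following property. If $R$ is a frame matrix with constant $\beta\leq B$, there is a random matrix $Z\succeq0$ with $\Expect Z=R$, $\Expect\|Z_i\|_2^2\leq3B$ for all $i$, and
\[
\Expect|Z_{ij}|\geq(1+\eta)|R_{ij}|\qquad\mbox{whenever }|R_{ij}|\leq1-\kappa.
\]
\end{lemma}
\begin{proof}
Let $\xi$ be an $n\times n$ matrix of independent standard Gaussian variables, $\Gamma=\xi\circ R$ and
\[
Z=\beta^{-2}R\,\Gamma\Gamma^TR.
\]
Since $\Expect\Gamma\Gamma^T=\beta\idm$, we have $\Expect Z=R$. Changing the sign of a row of $\Gamma$ preserves its law, so $\Expect(\Gamma\Gamma^T)^2$ is diagonal. Its $i$-th diagonal entry is $2\beta^2+\sum_lR_{il}^4\leq3\beta^2$. Using $\|R\|=\|R_i\|_2^2=\beta$, we get $\Expect\|Z_i\|_2^2\leq\beta^{-4}\cdot\beta^2\cdot3\beta^2\cdot\beta=3\beta$.

Suppose $0<|R_{ij}|\leq1-\kappa$, and let $\alpha=R_{ij}^2$. Then $f(\xi)=Z_{ij}/R_{ij}$ is a quadratic form in $\xi$ with mean one. If $\xi_{ij}=u$, $\xi_{jj}=v$ and all other entries vanish, then
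\[
f(\xi)=\beta^{-2}(u+v)(\alpha u+v).
\]
At $(u,v)=(1,-(1+\alpha)/2)$, this equals $-(1-\alpha)^2/(4\beta^2)$. So there is a matrix $\zeta$ with $\|\zeta\|_F=1$ and $f(\zeta)=-\mu$, where $\mu\geq\mu_0=\kappa^2/(8B^2)$. The variable $\gamma=\langle\xi,\zeta\rangle$ is standard Gaussian and independent of $\xi-\gamma\zeta$, hence $\Expect[f\,|\,\gamma]=1-\mu(\gamma^2-1)$. By Jensen's inequality,
\[
\Expect|f|\geq\Expect|1-\mu(\gamma^2-1)|\geq1+2\Expect\big(\mu_0(\gamma^2-1)-1\big)_+,
\]
and the last term is positive and depends only on $B$ and $\kappa$.
\end{proof}

\subsection{A polynomial gap}
We now combine the two lemmas. Entries of $R$ close to $\pm1$ gain nothing from Lemma~\ref{lem:signs}, so we first merge the corresponding coordinates.

\begin{proposition}\label{prop:gap}
For each $B\geq1$ there is an $\epsilon>0$ such that, for $n$ large enough and $k=\lfloor n^{1-\epsilon}\rfloor$,
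\[
\langle L,|R|\rangle\geq0
\]
for all $k$-admissible $L$ and all frame matrices $R$ with constant at most $B$, both of order $n$.
\end{proposition}
\begin{proof}
Let $M=\lceil4B\rceil$, and take $\eta$ from Lemma~\ref{lem:signs} with $\kappa=1/(2M^2)$. Fix $\theta\in(0,1/2]$ such that
\begin{equation}\label{eq:theta}
(1+2\theta)^2+2M\theta\leq1+\frac\eta4,\qquad\frac{1+\eta}{(1+\theta)(1+M\theta)}\geq1+\frac\eta2.
\end{equation}
Set $s_0=\theta^{M^2}$, $\delta=\eta s_0^2/16$ and $C_1=(2M/\theta)\sqrt{3MB}$. Fix an integer $t\geq1$ with $\sqrt M(1+\delta)^{1-t}C_1\leq\delta$, and let $\epsilon=1/(2t+2)$. All these constants depend only on $B$.

\smallskip\noindent{\em Clusters and cells.}
Write $R$ as the Gram matrix of unit vectors $v_i$. Then
\[
d_{ij}=\min_\pm\|v_i\pm v_j\|_2=\sqrt{2-2|R_{ij}|}
\]
is a pseudometric. Since $\|R_i\|_2^2\leq B$, a closed ball of radius one holds at most $M$ indices. Call {\em clusters} the connected components of the graph joining $i$ and $j$ when $d_{ij}\leq1/M$. A connected set of $M+1$ indices would lie in such a ball, so clusters have at most $M$ elements and diameter at most one. Thus $|R_{ij}|\geq1/2$ within a cluster, and $|R_{ij}|\leq1-\kappa$ between clusters.

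A cluster has fewer than $M^2$ distinct positive distances. It therefore has a scale $s\in\{1,\theta,\ldots,\theta^{M^2}\}$ such that none of them lies in $(\theta s,s]$. On this cluster, $d_{ij}\leq\theta s$ is an equivalence relation, whose classes we call {\em cells}. Choose an index $i_a$ in each cell $a$. Changing the signs of some vectors $v_i$ does not affect $|R|$ or the frame property, so we may assume $R_{ii_a}\geq0$ for $i\in a$.

\smallskip\noindent{\em A random block matrix.}
Let $T$ be block diagonal along the cells, with
\[
(Tx)_{i_a}=x_{i_a},\qquad(Tx)_i=(x_i-x_{i_a})/\sqrt\theta\quad\mbox{for }i\in a\setminus\{i_a\}.
\]
Then $\|T\|^2\leq2M/\theta$, and the rows of $T^{-1}$ have squared norm at most $1+\theta$. For a cell $a$ in a cluster of scale $s$,
\[
\nu_a\equiv\Tr(TRT^T)_{aa}=1+\theta^{-1}\sum_{i\in a}d_{ii_a}^2\in[1,\,1+M\theta s^2].
\]
With $Z$ from Lemma~\ref{lem:signs}, let $X\succeq0$ have blocks $X_{ab}=(TZT^T)_{ab}/\sqrt{\nu_a\nu_b}$. Then $\Expect\Tr X_{aa}=1$ and $\Expect\|X_{a\cdot}\|_F\leq C_1$.

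Let $i\in a$ and $j\in b$, with $a\neq b$. If both cells are in one cluster of scale $s$, looking at the entry $(i_a,i_b)$ gives $\Expect\|X_{ab}\|\geq|R_{i_ai_b}|-M\theta s^2$. Here $s<d_{ij}$ and $d_{i_ai_b}\leq(1+2\theta)d_{ij}$, so~\eqref{eq:theta} implies
\begin{equation}\label{eq:in}
\Expect\|X_{ab}\|\geq1-(1+\eta/4)(1-|R_{ij}|).
\end{equation}
If they are in different clusters, we use $|Z_{ij}|\leq(1+\theta)(1+M\theta)\|X_{ab}\|$. Lemma~\ref{lem:signs} and~\eqref{eq:theta} then imply
\begin{equation}\label{eq:out}
\Expect\|X_{ab}\|\geq(1+\eta/2)|R_{ij}|.
\end{equation}

\smallskip\noindent{\em Contracting $L$.}
Let $L'_{ab}=\sum_{i\in a,\,j\in b}L_{ij}$ for cells $a,b$, and define $L''$ in the same way on clusters. Both are $k'$-admissible, with $k'=\lfloor k/M\rfloor\geq2$. Set $D=\Tr L''>0$ and
\[
E_{\rm in}=\sum_{\text{same cluster}}|L_{ij}|(1-|R_{ij}|),\qquad E_{\rm out}=\sum_{\text{different clusters}}|L_{ij}||R_{ij}|,
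\]
so that $\langle L,|R|\rangle=D+E_{\rm in}-E_{\rm out}$. Let $F$ be the sum of $|L_{ij}|$ over pairs in the same cluster but in different cells. Then $\Tr L'=D+F$ and $F\leq2E_{\rm in}/s_0^2$.

The number of clusters is between $k'$ and $n$, and the entries of each principal submatrix of $L''$ of order $k'$ have a positive sum. Averaging over these submatrices shows that $\sum_{\text{different clusters}}|L_{ij}|\leq nD/(k'-1)$. Hence, with $\tau=\delta(k'-1)/n\leq1/2$, the pairs with $|R_{ij}|<\tau$ contribute at most $\delta D$ to $E_{\rm out}$.

Join two distinct cells when $|R_{ij}|\geq\tau$ for some $i$ in one and $j$ in the other. In particular, distinct cells of one cluster are joined. This graph has degree at most $MB/\tau^2=O(n^{2\epsilon})$, so its balls of radius $t$ have $O(n^{2t\epsilon})=O(n^{1-2\epsilon})$ vertices, which is at most $k'$ for large $n$. Applying Lemma~\ref{lem:local} to $L'$ and $X$, taking expectations, and using~\eqref{eq:in} and~\eqref{eq:out}, we obtain
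\[
F-(1+\eta/4)E_{\rm in}+(1+\eta/2)(E_{\rm out}-\delta D)\leq\sum_{a\sim b}|L'_{ab}|\,\Expect\|X_{ab}\|\leq(1+2\delta)(D+F).
\]
By the choice of $\delta$, this gives
\[
(1+\eta/2)E_{\rm out}\leq(1+4\delta)D+(1+\eta/4+4\delta/s_0^2)E_{\rm in}\leq(1+\eta/2)(D+E_{\rm in}),
\]
that is, $\langle L,|R|\rangle\geq0$.
\end{proof}

It remains to dualize this inequality.

\begin{proof}[Proof of Theorem~\ref{th:main}(iv)]
Take $\epsilon$ and $k$ from Proposition~\ref{prop:gap} with $B=1/\rho$, and let $R$ be a frame matrix with constant $n/\lceil\rho n\rceil\leq B$. Let $\mathcal F$ be the cone of sums of matrices $yy^T$, where $y$ has at most $k$ nonzero coefficients. These are the matrices of factor width at most $k$ of \citet{Boma05}. Let $\mathcal N$ be the cone of nonnegative symmetric matrices with zero diagonal. The convex cone $\mathcal F-\mathcal N$ is closed, because $\mathcal F$ and $\mathcal N$ are closed and a positive semidefinite matrix is bounded by its diagonal.

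Suppose $|R|\notin\mathcal F-\mathcal N$. Then some symmetric $L$ has nonnegative inner product with all of this cone, while $\langle L,|R|\rangle<0$. Its off-diagonal entries are nonpositive and its principal submatrices of order $k$ are positive semidefinite. Adding a small multiple of $\idm$ makes $L$ $k$-admissible and keeps $\langle L,|R|\rangle<0$, contradicting Proposition~\ref{prop:gap}.

So there is a matrix $Y\in\mathcal F$ with unit diagonal and $|R|\leq Y$. By the Cauchy--Schwarz inequality, each of its terms satisfies $yy^T\preceq k\diag(y_1^2,\ldots,y_n^2)$, hence $Y\preceq k\idm$. Thus~\eqref{eq:Y} holds, and Lemma~\ref{lem:primal} gives $K(m,n)\leq k\leq n^{1-\epsilon}$.
\end{proof}

The value of $\epsilon_\rho$ produced by this proof is far smaller than the upper bound $\epsilon_\rho\leq1/g$ for $\rho<1/g!$ that follows from Proposition~\ref{prop:split}. We have not determined the exact exponent for any $\rho<1/2$, nor whether the logarithm in Theorem~\ref{th:main}(i) is needed when $n/m$ is unbounded.

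\end{document}
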